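\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\wdeg}{wdeg}

\begin{document}

\title{List Decoding of Tamo--Barg Codes with Few Repair Sets over Arbitrary Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally repairable codes (LRCs) of length $n$ and distance $d$ with a constant number of repair sets are known to be list decodable up to the radius $d/(1+\sqrt{R_l})$, where $R_l=(r-1)/n_l$ for locality $r$ and repair set size $n_l$. We show that for Tamo--Barg LRCs the square root can essentially be removed, over every finite field. If the number of repair sets and $\epsilon>0$ are fixed, $r\ge2$ and $r$ divides the dimension, then $d/(1+R_l)-n_l/4-\epsilon n$ errors are list decodable in polynomial time with constant list size. The constant is not explicit. For $R_l=1/q_0$ and $R_l=1-1/q_0$, where $q_0$ is any prime power, we give Tamo--Barg codes with lists of size linear in $n$ less than $n_l/2$ errors beyond our radius. At these local rates the radius is therefore asymptotically optimal for constant list size, in the whole range in which it exceeds the Johnson radius.
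\end{abstract}

\section{Introduction}

A distributed storage system should be able to rebuild a failed server from a small part of the remaining ones. Locally repairable codes achieve this by dividing the positions into repair sets, each of which carries a code with its own distance. The best possible global distance was determined in~\cite{GHSY,KPLK}, and Tamo and Barg attained it with subcodes of Reed--Solomon (RS) codes~\cite{TB}. Holzbaur and Wachter-Zeh observed that the local redundancy also helps against errors~\cite{HW}, see also~\cite{HPW}. Their decoder list decodes the repair sets, shortens the code by those that contain few errors, and decodes what remains. For a constant number of repair sets it runs in polynomial time and reaches the radius $d/(1+\sqrt{R_l})$, where $d$ is the distance and $R_l$ is essentially the local rate. This exceeds the Johnson radius if the normalized local distance is larger than the global one.

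That decoder draws nothing from the local redundancy of a repair set which it cannot decode. We ask whether this redundancy can be used as well. Over prime fields, recent algorithms decode every RS code, and hence every Tamo--Barg code, almost up to its distance with polynomial list size~\cite{BCPZZ,Jer}. Storage codes, however, are usually defined in characteristic two. In fixed characteristic, some RS codes of constant rate have superpolynomial lists just beyond the Johnson radius~\cite{AGG,Zhu}, so in general neither the local codes nor the RS supercode can be decoded any further. To our knowledge, the larger of the Johnson radius and the radius of~\cite{HW,HPW} is the best guarantee known for Tamo--Barg codes over arbitrary fields.

In this paper, we show that Tamo--Barg codes with a constant number of repair sets can be list decoded over every finite field up to $d/(1+R_l)$ errors, less a fraction of the length of one repair set, with constant list size (Theorem~\ref{thm:main}). This is the radius that shortening would give if the local codes were decodable up to their minimum distance, although no local decoding takes place. We then show that for infinitely many local rates the new radius is asymptotically optimal for constant list size (Theorem~\ref{thm:lower}). Our bound on the list size comes from a compactness argument, so the improvement concerns long codes.

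The decoder builds on interpolation with multiplicities~\cite{GS} and on the reduced basis that underlies Wu's decoder~\cite{Wu}. Interpolation in several unknown polynomials is used in~\cite{PV}, and unknowns that the decoder does not observe are central to~\cite{BCPZZ}. Seeking a new auxiliary polynomial modulo those already found is standard in Diophantine geometry, e.g.,~\cite{HB}. The new ingredient is that locality supplies auxiliary unknowns of \emph{negative} degree, together with a count showing that this gain survives modulo any set of earlier equations. The large lists adapt the subspace polynomials of~\cite{BKR}; passing to complements to reach high rates is an idea of~\cite{AGG}.

\section{Preliminaries}

\subsection{Notations and Definitions}

Let $\F_q$ be a finite field and $\K=\F_q(x)$, with $\deg(A/B)=\deg A-\deg B$. The degree of a vector over $\K$ is the largest degree of its entries. We use row reduction of polynomial matrices, which extends to $\K$ by clearing denominators.

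\begin{lemma}[see \cite{MS}]\label{lem:red}
For every nonsingular square matrix $A$ over $\K$, the $\F_q[x]$-module generated by its rows has a basis whose degrees add up to $\deg\det A$. If $A$ has constant size and all numerators and denominators have degree $O(n)$, such a basis can be found with $O(n^2)$ operations in $\F_q$.
\end{lemma}

\subsection{Locally Repairable Codes}

A code has $(r,\rho)$ locality if its positions are partitioned into repair sets of size at most $n_l=r+\rho-1$, on each of which it has distance at least $\rho$. As in~\cite{HW}, we assume that all repair sets have size $n_l$ and that $r$ divides the dimension $k$. We also assume $r,\rho\ge2$, and write
\[
m=\frac{n}{n_l},\qquad u=\frac kr\le m,\qquad \nu=r-1,\qquad R_l=\frac{\nu}{n_l}=1-\frac{\rho}{n_l}.
\]

\begin{definition}[Tamo--Barg LRCs \cite{TB}]
Let $\mathcal A\subseteq\F_q$ be a disjoint union of $m$ sets of size $n_l$, and let $g\in\F_q[x]$ have degree $n_l$ and be constant on each of them. A message is a vector $\f=(f_0,\dots,f_{u-1})$ of polynomials of degree at most $\nu$. Its codeword is the evaluation on $\mathcal A$ of $f=\sum_{j=0}^{u-1}g^jf_j$.
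\end{definition}

The degree of $f$ is at most $D=\nu+(u-1)n_l$, and the distance of the code is $d=n-D$. Let $\tau_l=n_l(1-\sqrt{R_l})$ be the Johnson radius of the local codes. The global Johnson radius and the radius of~\cite{HW} are
\begin{equation}\label{eq:old}
\tau_J=\frac{d}{1+\sqrt{1-d/n}},\qquad \tau_g=\frac d\rho\,\tau_l=\frac{d}{1+\sqrt{R_l}}.
\end{equation}

The radius $\tau_g$ cannot be improved from the distances alone, as the random construction of~\cite[Sec.~4.3]{GRS} shows. Suppose that $d/\rho\le m$ is an integer. Let the $j$th word equal $j$ on a random subset of density $p>\tau_l/n_l$ of the first $d/\rho$ repair sets, and $0$ elsewhere. Since $2p-p^2>\rho/n_l$, the Chernoff bound gives exponentially many such words with local distance at least $\rho$ and global distance at least $d$. Their weight is close to $\tau_g$ if $p$ is close to $\tau_l/n_l$.

\section{List Decoding of Tamo--Barg LRCs}

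\subsection{New Decoding Radius}

Let $n_0=d+\nu=(m-u+1)n_l$ and define
\begin{equation}\label{eq:new}
\tau(v)=n_0-\frac v4-\frac{\nu n_0}{v},\qquad \tau^*=\max_{2\nu\le v\le n_l+\nu}\tau(v).
\end{equation}
Note that $\tau^*\le n_0-\sqrt{\nu n_0}\le d$. The substitution $v=\kappa+2\nu$ turns the range of $v$ into $0\le\kappa\le\rho$, and expanding gives, for every $t$,
\begin{equation}\label{eq:id}
\kappa(d-t)-\frac{\kappa^2}{4}-\nu(2t-d)=v\,\bigl(\tau(v)-t\bigr).
\end{equation}
In particular, $\kappa=\rho$ yields
\begin{equation}\label{eq:simple}
\tau^*\ge\frac{d-\rho^2/(4n_l)}{1+R_l}\ge\frac{d}{1+R_l}-\frac{n_l}{4}.
\end{equation}

\begin{lemma}
If $u<m$, then $\tau^*>\tau_g$.
\end{lemma}
\begin{IEEEproof}
Put $t=\tau_g$, $\omega=\sqrt{R_l}$ and $y=d-t=d\omega/(1+\omega)$. Then $\nu(2t-d)=y\rho\,\omega/(1+\omega)$. For $\kappa=\min\{\rho,2y\}$ we have $\kappa y-\kappa^2/4\ge y\min\{\rho/2,y\}$. This exceeds $\nu(2t-d)$ because $\omega<1$ and $\rho<d$. The claim follows from~\eqref{eq:id}.
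\end{IEEEproof}

Our main result is the following. Its proof is completed in Section~\ref{sec:alg}.

\begin{theorem}[List Decoding of Tamo--Barg LRCs]\label{thm:main}
For every $m$ and $\epsilon>0$ there is a constant $L$ with the following property. Consider a Tamo--Barg code with $m$ repair sets, $r,\rho\ge2$ and $r\mid k$ over any finite field, and an integer $0\le t\le\tau^*-\epsilon n$. Then every word has at most $L$ codewords within distance $t$. They can be found with $O_{m,\epsilon}(n^2)$ field operations and one computation of the roots in $\F_q[x]$ of a polynomial $Q_0(x,Z)$ of $Z$-degree at most $L$ and $x$-degree $O_{m,\epsilon}(n)$.
\end{theorem}

The last step is the root finding of the Guruswami--Sudan decoder~\cite{GS,RR}. It takes randomized time polynomial in $n$ and $\log q$, and is deterministic in fixed characteristic.

\begin{example}
Let $m=16$, $u=7$ and $R_l=1/2$, so that $d\approx0.594n$. The normalized local distance $1/2$ is smaller than the global one, so~\cite{HW} gives only the Johnson radius $\tau_J\approx0.363n$. By~\eqref{eq:new}, $\tau^*\approx0.393n$.
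\end{example}

\subsection{Interpolation Modulo Known Equations}

Fix a received word $w=(w_\alpha)_{\alpha\in\mathcal A}$, and let $\mathcal L$ be the set of messages whose codewords are within distance $t\le d$ of $w$. Put
\[
a=n-t,\qquad y=d-t=a-D.
\]
Let $\R=\K[z_0,\dots,z_{u-1}]$, and let $\R_i$ be its subspace of total degree at most $i$, with $\R_{-1}=0$. A polynomial $F\in\R$ is evaluated at a message by setting $z_j=f_j$. We say that $F$ \emph{vanishes on} $\mathcal L$ if $F(\f)=0$ for all $\f\in\mathcal L$. Let $\wdeg F$ be the maximum of $\deg c+\nu\deg M$ over the terms $cM$ of $F$, where $c\in\K$ and $M$ is a monomial. Then $\deg F(\f)\le\wdeg F$.

The linear form $Z=\sum_jg^jz_j$ satisfies $Z(\f)=f$ and $\wdeg Z=D$. We aim for a nonzero polynomial in $Z$ alone that vanishes on $\mathcal L$.

Locality enters through the forms
\[
Y_j=\sum_{l\ge j}g^{l-j}z_l,\qquad \tilde Y_j=Y_j-g^{-j}Z=-\sum_{l<j}g^{l-j}z_l,\qquad 1\le j\le u-1.
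\]
The forms $Z,Y_1,\dots,Y_{u-1}$ have polynomial coefficients and are a basis of the linear forms. On the other hand,
\begin{equation}\label{eq:neg}
\tilde Y_j\equiv Y_j\pmod Z,\qquad \wdeg\tilde Y_j=\nu-n_l=-\rho .
\end{equation}

The received word enters through the $\F_q[x]$-module of all $A+BZ$ with $A,B\in\F_q[x]$ and $A(\alpha)+B(\alpha)w_\alpha=0$ on $\mathcal A$. It is generated by $\prod_{\alpha\in\mathcal A}(x-\alpha)$ and $Z-\hat w$, where $\hat w\in\F_q[x]$ interpolates $w$. Lemma~\ref{lem:red}, applied to the vectors $(A,x^DB)$, gives a basis $P_1,P_2$ whose weighted degrees add up to $n+D$. We write
\begin{equation}\label{eq:lam}
\wdeg P_j=a+\lambda_j,\qquad \lambda_1\le\lambda_2,\qquad \lambda_1+\lambda_2=2t-d.
\end{equation}
For $\f\in\mathcal L$, both $P_1(\f)$ and $P_2(\f)$ vanish at the at least $a$ points where $f$ agrees with $w$. Hence, if $F$ lies in the ideal $(P_1,P_2)^b$ of $\F_q[x,z_0,\dots,z_{u-1}]$, then
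\begin{equation}\label{eq:zeros}
F(\f)=0\quad\text{or}\quad\deg F(\f)\ge ab\qquad\text{for all }\f\in\mathcal L .
\end{equation}

We interpolate in the spaces $S_{i,b}=\sum_{j=0}^bZ^j\R_i\subseteq\R_{i+b}$. They satisfy $S_{i-1,b}\subseteq S_{i-1,b+1}\subseteq S_{i,b}$. The equations found so far are stored in a subspace of the following kind.

\begin{definition}
A $\K$-subspace $I\subseteq\R_L$ is \emph{closed} if $z_j(I\cap\R_{L-1})\subseteq I$ for all $j$. For $i+b\le L$ let $h(i,b)=\dim_\K(S_{i,b}+I)/I$, with $h(-1,b)=0$, and let
\[
\beta(i,b)=h(i-1,b+1)-h(i-1,b)\ge0,\qquad \eta(i,b)=h(i,b)-h(i-1,b+1)\ge0.
\]
For $0\le\kappa\le\rho$ and $T+b\le L$, define
\begin{equation}\label{eq:Delta}
\Delta(T,b)=\sum_{i=0}^T\Bigl[(i\kappa-b\lambda_1)\eta(i,b)-(\lambda_2-\lambda_1)\sum_{j=0}^{b-1}\eta(i,j)+(by-i\nu)\beta(i,b)\Bigr]-n\,h(T,b).
\end{equation}
\end{definition}

The next lemma replaces the usual comparison of unknowns and constraints.

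\begin{lemma}\label{lem:int}
Let $I\subseteq\R_L$ be closed and vanish on $\mathcal L$. If $T+b\le L$ and $\Delta(T,b)>0$, then some $Q\in S_{T,b}\setminus I$ vanishes on $\mathcal L$.
\end{lemma}
\begin{IEEEproof}
We go up the chain
\[
0\subseteq S_{0,b}\subseteq S_{0,b+1}\subseteq S_{1,b}\subseteq S_{1,b+1}\subseteq\dots\subseteq S_{T,b}.
\]
For each step we list pairs $(F,F')$ in the larger space such that $F\in(P_1,P_2)^b$, the difference $F-F'$ lies in the smaller space, and the $F$ span the larger space modulo the smaller one. We call $c=ab-1-\wdeg F'$ the \emph{gain} of a pair. A pair is \emph{kept} if $F$ is not in the span of $I$ and the earlier $F$.

\emph{Step $S_{i-1,b}\subseteq S_{i-1,b+1}$, $1\le i\le T$.} For each monomial $M\in\R_{i-1}$, take
\[
F=Z(Z-\hat w)^bM,\qquad F'=Z^{b+1}M.
\]
The gain is at least $ab-1-(b+1)D-(i-1)\nu\ge by-i\nu-n$, and $\beta(i,b)$ pairs are kept.

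\emph{Step $S_{i-1,b+1}\subseteq S_{i,b}$, $0\le i\le T$.} For $0\le j\le b$ and each monomial $M$ of degree exactly $i$ in $u-1$ variables, take
\[
F=P_1^{b-j}P_2^{\,j}M(Y_1,\dots,Y_{u-1}),\qquad F'=P_1^{b-j}P_2^{\,j}M(\tilde Y_1,\dots,\tilde Y_{u-1}).
\]
The products $P_1^{b-j}P_2^{\,j}$ span $S_{0,b}$, and the $M(Y_1,\dots,Y_{u-1})$ span $\R_i$ modulo $\R_{i-1}+Z\R_{i-1}$. So the $F$ span $S_{i,b}$ modulo $S_{i-1,b+1}$, and $\eta(i,b)$ pairs are kept. By~\eqref{eq:neg} and~\eqref{eq:lam}, we have $F-F'\in S_{i-1,b+1}$, and the gain is at least
\[
i\kappa-b\lambda_1-j(\lambda_2-\lambda_1)-n.
\]
To bound the exponents $j$, fix $1\le l\le b$ and consider the kept $F$ with $j\ge l$. The quotients $F/P_2^{\,l}$ lie in $S_{i,b-l}$. They are independent modulo $S_{i-1,b-l+1}+I$. Indeed, since $I$ is closed and $i+b\le L$, multiplying a dependence by $P_2^{\,l}$ would give a dependence of these $F$ modulo $S_{i-1,b+1}+I$. Thus there are at most $\eta(i,b-l)$ of them. Summing over $l$, the exponents $j$ of the kept pairs add up to at most $\sum_{l=0}^{b-1}\eta(i,l)$.

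Altogether $h(T,b)$ pairs $(F_l,F_l')$ are kept, and their gains $c_l$ satisfy $\sum_lc_l\ge\Delta(T,b)>0$. Both $(F_l)$ and $(x^{c_l}F'_l)$ are bases of $(S_{T,b}+I)/I$. The matrix $A$ that expresses the first in terms of the second is triangular with diagonal entries $x^{-c_l}$, so $\deg\det A<0$. By Lemma~\ref{lem:red}, some nonzero $\F_q[x]$-combination of its rows has degree at most $0$.

Let $Q$ be the same combination of the $F_l$. Then $Q\notin I$ and $Q\in(P_1,P_2)^b$. Moreover, $Q$ is congruent modulo $I$ to a combination $Q'$ of the $x^{c_l}F'_l$ with coefficients of degree at most $0$, so $\wdeg Q'<ab$. For $\f\in\mathcal L$ we have $Q(\f)=Q'(\f)$, and~\eqref{eq:zeros} forces $Q(\f)=0$.
\end{IEEEproof}

It remains to show that Lemma~\ref{lem:int} applies until a polynomial in $Z$ has been found.

\begin{lemma}\label{lem:count}
For every $u$ and $\epsilon'>0$ there is an integer $L=L(u,\epsilon')\ge1$ with the following property. Suppose that $\kappa,\nu,y,\lambda_1,\lambda_2\in[0,n]$, $\lambda_1\le\lambda_2$, and
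\begin{equation}\label{eq:cond}
\kappa y-\frac{\kappa^2}{4}-\nu(\lambda_1+\lambda_2)\ge\epsilon'n^2 .
\end{equation}
If $I\subseteq\R_L$ is closed and $I\cap\K[Z]=0$, then $\Delta(T,b)>0$ for some $T,b\ge0$ with $T+b\le L$.
\end{lemma}
\begin{IEEEproof}
\emph{Reduction to monomials.} Give the variables of $\K[\xi_0,\dots,\xi_u,\zeta_0,\zeta_1]$ the bidegrees $(1,0)$ for the $\xi_j$ and $(0,1)$ for the $\zeta_j$. The substitution $\xi_j\mapsto z_j$ for $j<u$, $\xi_u\mapsto1$, $\zeta_0\mapsto1$, $\zeta_1\mapsto Z$ maps the forms of bidegree $(i,b)$ onto $S_{i,b}$. Let $J$ be spanned by the forms with $i+b\le L$ that map into $I$, and by all forms with $i+b>L$. As $I$ is closed, $J$ is an ideal. For a fixed monomial order, the monomials that are not leading monomials of $J$ are a basis of the quotient by $J$~\cite[Ch.~5, \S3]{CLO}. They form a set $\Sigma$ that is closed under taking divisors and has $h(i,b)$ elements of bidegree $(i,b)$ whenever $i+b\le L$.

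\emph{Passage to a limit.} Suppose that there is a counterexample for every $L$. Divide its five parameters and $\Delta$ by $n$, so that we may take $n=1$. Choose a subsequence along which the parameters converge and the membership of each monomial in $\Sigma$ is eventually constant. The limit set is closed under taking divisors. From now on $h$ denotes its counting function, and the parameters denote their limits. Then~\eqref{eq:cond} holds and, for all arguments,
\[
h(0,b)=b+1,\qquad \beta(i,b)\ge0,\qquad\eta(i,b)\ge0,\qquad\Delta(T,b)\le0 .
\]
Here the first equation comes from $I\cap\K[Z]=0$. The second and third show that $h$ is nondecreasing in both arguments.

By Dickson's lemma~\cite[Ch.~2, \S4]{CLO}, the monomials outside the limit set are the multiples of finitely many monomials. There are $\binom{i+u}{u}(b+1)$ monomials of bidegree $(i,b)$ in total. Inclusion--exclusion therefore gives a $b_0$ such that
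\[
h(i,b)=\phi(i)+b\,\psi(i)\qquad\text{for all }i\ge0,\ b\ge b_0,
\]
where $\phi$ and $\psi$ agree with polynomials for large $i$. Since $h(i,b)\ge b+1$, we have $\psi(i)\ge1$. For $b\ge b_0$ we have $\beta(0,b)=0$ and $\beta(i,b)=\psi(i-1)$ for $i\ge1$, and hence
\[
E(T,b):=\sum_{i=0}^T\eta(i,b)=\chi(T)+b\,\psi(T),\qquad\text{where }\chi(T)=\phi(T)-\sum_{i<T}\psi(i).
\]
Let $s=\max\{\deg\chi,1+\deg\psi\}\ge1$, where the degrees are those of the eventual polynomials. Write
\[
\chi(i)=\gamma_1i^s+O(i^{s-1}),\qquad\psi(i)=\gamma_2i^{s-1}+O(i^{s-2}).
\]
The constants $\gamma_1,\gamma_2$ are not both zero. They are nonnegative because $E(i,b_0)\ge0$ and $\psi(i)\ge1$.

\emph{Evaluation of $\Delta$.} Fix $\theta>0$, put $b=\lfloor\theta T\rfloor$ and let $T\to\infty$. Then $h(T,b)=O(T^s)$, and $0\le E(T,j)\le h(T,b)$ for $j<b_0$. Up to errors $O(T^s)$,
\begin{align*}
\sum_{i=0}^Ti\,\eta(i,b)=TE(T,b)-\sum_{i<T}E(i,b)&=\Bigl(\frac{s}{s+1}\gamma_1+\frac{s-1}{s}\theta\gamma_2\Bigr)T^{s+1},\\
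b\,E(T,b)&=(\theta\gamma_1+\theta^2\gamma_2)\,T^{s+1},\\
\sum_{j<b}E(T,j)&=\Bigl(\theta\gamma_1+\frac{\theta^2}{2}\gamma_2\Bigr)T^{s+1},\\
\sum_{i=0}^T(by-i\nu)\beta(i,b)&=\Bigl(\frac{\theta y}{s}-\frac{\nu}{s+1}\Bigr)\gamma_2\,T^{s+1}.
\end{align*}
Inserting these into~\eqref{eq:Delta} shows that $\Delta(T,b)/T^{s+1}$ tends to $\gamma_1C_1+\gamma_2C_2$, where
\[
C_1=\frac{s\kappa}{s+1}-\theta\lambda_2,\qquad
C_2=\frac{s-1}{s}\,\theta\kappa-\frac{\theta^2}{2}(\lambda_1+\lambda_2)+\frac{\theta y}{s}-\frac{\nu}{s+1}.
\]
By~\eqref{eq:cond}, $\kappa>0$ and there is a $\Lambda>\lambda_1+\lambda_2$ with $\kappa y-\kappa^2/4>\nu\Lambda$. Take $\theta=s\kappa/((s+1)\Lambda)$. Then $C_1=\theta(\Lambda-\lambda_2)>0$ and
\[
\frac s\theta\,C_2\ \ge\ \Bigl(s-1-\frac{s^2}{2(s+1)}\Bigr)\kappa+y-\frac{\nu\Lambda}{\kappa}\ \ge\ -\frac\kappa4+y-\frac{\nu\Lambda}{\kappa}\ >\ 0 .
\]
Thus $\Delta(T,b)>0$ for large $T$, a contradiction.
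\end{IEEEproof}

\subsection{List Decoding Algorithm}\label{sec:alg}

Let $v^*$ attain the maximum in~\eqref{eq:new}, and set
\[
v=\min\{v^*+\epsilon n,\ n_l+\nu\},\qquad\kappa=v-2\nu,\qquad\epsilon'=\tfrac34\,\epsilon\min\{\epsilon,1/m\}.
\]
With $L=L(u,\epsilon')$ from Lemma~\ref{lem:count}, the decoder works as follows.

\medskip
\noindent\textbf{Algorithm 1: List Decoder}
\begin{enumerate}
\item Compute $P_1,P_2$. If $\lambda_1<0$, set $Q_0=P_1$ and go to Step 4. Otherwise set $I=0$.
\item While $I\cap\K[Z]=0$: choose $T+b\le L$ with $\Delta(T,b)>0$, compute $Q$ as in Lemma~\ref{lem:int}, and replace $I$ by the smallest closed subspace of $\R_L$ containing $I$ and $Q$.
\item Take a nonzero $Q_0\in I\cap\K[Z]$ and clear its denominators.
\item Find all $f\in\F_q[x]$ with $Q_0(x,f)=0$. Return those that give a codeword within distance $t$ of $w$.
\end{enumerate}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
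If $\lambda_1<0$, then $P_1$ vanishes on $\mathcal L$ by~\eqref{eq:zeros}. So assume $\lambda_1\ge0$. By~\eqref{eq:lam} and $t\le d$, the five parameters of Lemma~\ref{lem:count} lie in $[0,n]$. We have $v\ge\min\{\epsilon,1/m\}\,n$. Since $v^*\le v\le v^*+\epsilon n$, we also have $\tau(v)\ge\tau^*-\epsilon n/4\ge t+\frac34\epsilon n$. Hence~\eqref{eq:id} and~\eqref{eq:lam} give~\eqref{eq:cond}.

By Lemma~\ref{lem:count}, the choice in Step 2 is always possible. The polynomials in $\R_L$ that vanish on $\mathcal L$ form a closed subspace, so by Lemma~\ref{lem:int} the space $I$ always vanishes on $\mathcal L$. Its dimension grows in each round, and the loop ends after at most $\binom{L+u}{u}$ rounds. The resulting $Q_0\neq0$ has $Z$-degree at most $L$, and $Q_0(x,f)=0$ for every $\f\in\mathcal L$. Therefore $|\mathcal L|\le L$ and the output is correct. Taking the maximum over $u\le m$ makes the bound depend only on $m$ and $\epsilon$.

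For fixed $m$ and $\epsilon$, Steps 1--3 consist of computing $\hat w$ and a constant number of eliminations and row reductions on matrices of constant size over $\K$. Initially all numerators and denominators have degree $O(n)$, and all gains are $O(n)$ in absolute value. Each of the operations increases these degrees by at most a constant factor. The cost is thus $O(n^2)$ field operations, which also covers checking the at most $L$ roots.
\end{IEEEproof}

The decoder does not need to know $L$. It can try $L=1,2,\dots$ until Step 2 runs to its end, since correctness does not depend on $L$.

\subsection{Asymptotic Behavior}

We scale the parameters as in~\cite{HW}: the number of repair sets, the local rate and $\delta=d/n$ are fixed while $n_l$ grows. Table~\ref{tab} compares the radii for $m=16$. In each row $d/\rho$ is an integer, so the rounding refinement of~\cite[Remark~7]{HPW} gives no asymptotic gain over $\max\{\tau_J,\tau_g\}$.

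\begin{table}[h]
\caption{Decoding radii relative to the distance for $m=16$ repair sets}\label{tab}
\centering
\begin{tabular}{cccccc}
$R_l$&$u$&$d/n$&$\tau_J/d$&$\tau_g/d$&$\tau^*/d$\\\hline
$1/4$&10&0.422&0.568&0.667&0.783\\
$1/2$&13&0.219&0.531&0.586&0.655\\
$1/2$&9&0.469&0.578&0.586&0.661\\
$1/2$&7&0.594&0.611&0.586&0.662\\
$3/4$&13&0.203&0.528&0.536&0.569
\end{tabular}
\end{table}

By~\eqref{eq:simple}, the normalized radius is at least
\begin{equation}\label{eq:curve}
\frac{\delta}{1+R_l}
\end{equation}
up to a loss of $1/(4m)$. Comparing with~\eqref{eq:old}, this curve exceeds the Johnson radius exactly when $\delta<1-R_l^2$, whereas $\tau_g$ does so only when $\delta<1-R_l$.

The shortening argument of~\cite{HW} with local decoding radius $\tau_l$ gives $n_ld/(2n_l-\tau_l)$, and~\eqref{eq:curve} corresponds to $\tau_l=\rho$. Efficient local decoders of this strength need not exist. For example, let $R_l=1/4$ and let one repair set be a subfield of size $2^{4j}$. Its local code has superpolynomial lists just beyond the local Johnson radius~\cite[Thm.~1.1]{AGG}.

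\section{Large Lists for Tamo--Barg LRCs}

We now show that~\eqref{eq:curve} is not an artifact of the decoder. Let $\F_{q_0}$ be a subfield of $\F_q$. For an $\F_{q_0}$-subspace $V\subseteq\F_q$, the polynomial $g_V=\prod_{\alpha\in V}(x-\alpha)$ is $q_0$-linearized, i.e., all its exponents are powers of $q_0$. In particular, it is constant on the cosets of $V$.

\begin{theorem}[Optimality of the Radius]\label{thm:lower}
Let $q_0$ be a prime power, $c\in\{1,q_0-1\}$, $j\ge2$ and $m\ge q_0^j$. Let $n_l\ge q_0^2$ and $q\ge mn_l$ be powers of $q_0$, and put $R_l=c/q_0$ and $N=q_0^jn_l$. There is a Tamo--Barg code over $\F_q$ with $m$ repair sets of size $n_l$, locality $r=R_ln_l+1$ and distance $d=(1-R_l^2)N-R_ln_l$ for which some word has at least $(N-1)/(q_0-1)$ codewords at distance
\[
(1-R_l)N<\tau^*+\frac{n_l}{2}.
\]
\end{theorem}
\begin{IEEEproof}
Choose $\F_{q_0}$-subspaces $H\subset U\subseteq\F_q$ of sizes $n_l$ and $N$. Let $g=g_H$, and let $\mathcal A$ consist of $U$ and $m-q_0^j$ further cosets of $H$. Take
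\[
u=m-q_0^j+c^2q_0^{j-2}+1\le m.
\]
Then $n_0=(1-R_l^2)N$, which gives the stated distance. Evaluating~\eqref{eq:new} at $v=(1+R_l)n_l$ gives $\tau^*\ge(1-R_l)N-(1+R_l)n_l/4$, and the stated inequality follows.

Let $V$ be one of the $(N-1)/(q_0-1)$ hyperplanes of $U$. Subtracting scalar multiples of the linearized polynomials $g^{q_0^i}$ from $g_V$, we obtain
\[
g_V=g^{q_0^{j-1}}+\ell(g)+e,\qquad\deg\ell\le q_0^{j-2},\qquad\deg e\le n_l/q_0 .
\]
If $c=1$, let $E_V=g_V$, whose roots are the points of $V$. Otherwise write $g_V(U)=\omega\F_{q_0}$ and let $E_V=g_V^{q_0-1}-\omega^{q_0-1}$, whose roots are the points of $U\setminus V$. In both cases $E_V$ has exactly $R_lN$ roots, all in $U$, and it determines $V$.

Expanding $g_V^c$ shows that $f_V=g^{cq_0^{j-1}}-E_V$ is a polynomial in $g$ of degree at most
\[
(c-1)q_0^{j-1}+q_0^{j-2}=c^2q_0^{j-2},
\]
whose coefficients are polynomials in $x$ of degree at most $cn_l/q_0=\nu$. Let $\Pi$ be the product of $g-g(\alpha)$ over one point $\alpha$ from each of the further cosets. Then $\Pi f_V$ has degree at most $u-1$ in $g$, so it defines a codeword, and distinct hyperplanes give distinct codewords. This codeword differs from the evaluation of $\Pi g^{cq_0^{j-1}}$ exactly at the $(1-R_l)N$ points of $U$ where $E_V\ne0$.
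\end{IEEEproof}

For fixed $q_0$, $j$ and $m$, the list in Theorem~\ref{thm:lower} grows linearly with $n$. Given $0<\delta\le1-R_l^2$, take $m=\lceil q_0^j(1-R_l^2)/\delta\rceil$. As $j$ grows, the normalized distance tends to $\delta$ and the normalized radius of these lists tends to $\delta/(1+R_l)$. Hence, for the local rates $1/q_0$ and $1-1/q_0$, the curve~\eqref{eq:curve} is the best guarantee with constant list size that holds for all Tamo--Barg codes, throughout the range in which it exceeds the Johnson radius.

Theorem~\ref{thm:lower} does not exclude lists of polynomial size at a larger radius. Whether such a bound holds in fixed characteristic remains open, as do the optimal radius at other local rates and an explicit bound on $L$.

\end{document}
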